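\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\inst}{\operatorname{inst}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Which Social Networks Make Locally Stable Matchings\\ Almost Stable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the job market of Arcaute and Vassilvitskii, a worker can apply only to firms that employ one of her friends. Its equilibria, the \emph{locally stable matchings}, may have many blocking pairs that nobody can see. We ask which social networks rule this out for \emph{all} preferences. We place $n$ workers on the network uniformly at random, and consider the worst locally stable matching in which everyone is employed.

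We prove that the fraction of blocking pairs tends to zero for all preferences if every two groups of $\Omega(n)$ vertices are joined by $\omega(n\log n)$ edges. This condition is also necessary when the average degree is at most $n^{1-c}$ and firms have at most $n^{c/4}$ positions, for any fixed $c>0$. In that range, on near-optimal spectral expanders of degree $d\ge\log n$, the worst-case fraction is $(\log n)/d$ up to a factor polylogarithmic in $d/\log n$.

We then study a question left open by Arcaute and Vassilvitskii, in which firms advertise their vacancies to the unemployed. For globally ranked preferences, these dynamics converge and fill every position. In the same range of parameters, the same condition decides whether they end almost stable against a fully informed adversary who chooses the initial matching.
\end{abstract}

\section{Introduction}

Stable matching theory assumes that a worker and a firm who want each other will find each other. In practice many jobs are found through acquaintances \cite{granovetter}, and nobody has acquaintances everywhere. If stable matchings are to predict anything about such a market, a few contacts must be able to stand in for full information.

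Arcaute and Vassilvitskii \cite{AV} proposed a model in which this can be examined, and asked how the network changes the predictions of the classical theory. Their answers are mostly negative. There can be exponentially many locally stable matchings, they need not form a lattice, and the natural dynamics can drive firms out of business. In their general two-sided model, local and global stability coincide for all preferences only if every agent is linked to the entire opposite side. These results concern exact agreement with the classical theory. They leave open whether a sparse network can deliver approximate agreement, and what such a network must look like.

\paragraph{Model} -
We keep the market of \cite{AV}, but drop its assumption that each side shares a common ranking of the other. The network is arbitrary, and the preferences are arbitrary and may depend on the network. The only randomness is in which worker occupies which vertex. Some randomness is needed for any positive result (Example~\ref{ex:random}). Once the placement is known, we take the worst locally stable matching in which everyone is employed, and measure the fraction of worker--firm pairs that block it. The \emph{price of locality} of the network is the expectation of this fraction under the worst preferences.

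\paragraph{Our Contributions} -
Our main result (Theorem~\ref{thm:main}) bounds the price of locality by one parameter $h$ of the network. Up to a constant factor, $h$ is the largest value of $|A||B|/n^2$ over sets of vertices $A,B$ joined by at most $n\log n$ edges. On every network the price is $O(h\log^2(e/h))$. If the average degree is at most $n^{1-c}$ and firms have at most $n^{c/4}$ positions, it is at least $\Omega(h^2)-o(1)$. In this range, therefore,
\begin{quote}
the price of locality tends to zero if and only if every two groups of linear size are joined by $\omega(n\log n)$ edges.
\end{quote}
The necessity fails without a bound on the density (Appendix~\ref{ap:dense}).

The upper bound comes from a stronger fact (Theorem~\ref{thm:info}). On such a network, in all states of the market at once, almost every worker sees one of the best few jobs that she could get. There is no room for a union bound over states: with one job per firm there are as many complete matchings as placements. We show instead that a small sample of the badly informed workers can be used to predict where many of the others are placed, which a random placement does not allow. The argument tolerates homophily. It also shows that, on near-optimal expanders, $O(D\log D)$ contacts per worker reach any fixed accuracy when preferences are linear in $D\ge 2$ attributes, however large the market.

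Finally we turn to dynamics. The conclusion of \cite{AV} asks what happens if firms with vacancies become visible to the unemployed. For globally ranked preferences, which include common rankings, we show that the possible outcomes are exactly the locally stable matchings with full employment. Our bounds then give their worst-case inefficiency. For arbitrary preferences, deferred acceptance restricted to the referrals of any full-employment initial matching satisfies the same upper bound.

\subsection*{Related Work}

Later work on locally stable matchings has been mainly algorithmic. Hoefer \cite{hoefer} and Hoefer and Wagner \cite{HW} study whether, and how fast, local dynamics reach such a matching. Cheng and McDermid \cite{CM} and Hoefer and Wagner study the largest one. Askalidis et al.\ \cite{social} consider a variant in which workers are linked directly to firms. We know of no earlier bound on how far locally stable matchings are from stability under general preferences.

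Our measure of instability is due to Eriksson and H\"aggstr\"om \cite{EH}. Distributed algorithms for almost stable matchings are given in \cite{floreen,OR,CC}. There, agents can contact all their acceptable partners and the goal is to construct one good matching. We bound every equilibrium of a market in which most partners cannot be contacted.

With common rankings and one job per firm, full-employment locally stable matchings are the topological orderings of an orientation of the network \cite{AV}. This links the model to the work of Bollob\'as and Brightwell \cite{BB} on graphs whose acyclic orientations determine almost all comparisons. Their requirement is stronger than ours, which in this case asks only that no single topological ordering reverse many pairs.

Our upper bound combines several known ideas: sample compression \cite{LW}, fingerprints in the style of Kleitman and Winston \cite{KW}, the Occam bound \cite{occam}, and the subsampling proof of the margin bound for voting classifiers \cite{margin}. We round preference lists to quantiles as in \cite{OR}.

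\section{Definitions and Notation}

Let $G=(V,E)$ be a graph on $n\ge3$ vertices with average degree $d$ and maximum degree $\Delta$, and let $\Gamma(v)$ be the neighborhood of $v$. For $A,B\subseteq V$, not necessarily disjoint, put $e(A,B)=\sum_{v\in A}|\Gamma(v)\cap B|$. Logarithms are natural.

There is a set $W$ of $n$ workers and a set $F$ of $n_f$ firms with $k$ positions each, where $n=kn_f$. A \emph{profile} $\succ$ gives every agent a strict ranking of the whole opposite side, and everyone prefers any partner to none. A profile is \emph{globally ranked} if all the rankings are induced by one linear order on $W\times F$. Common rankings on both sides are a special case. A \emph{placement} is a bijection $\pi:W\to V$, and two workers are \emph{friends} if they are placed at adjacent vertices.

A matching $\mu$ gives each worker at most one firm and each firm at most $k$ workers. It is \emph{complete} if every worker is employed. A firm is \emph{willing to hire} $w$ if it has a vacancy or prefers $w$ to its worst employee. The pair $(w,f)$ is \emph{blocking} if $f$ is willing to hire $w$ and $f\succ_w\mu(w)$. The \emph{instability} $\inst(\mu)$ is the number of blocking pairs divided by $nn_f$.

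\begin{definition}[Locally Stable Matching \cite{AV}]
A matching is \emph{locally stable} if it has no blocking pair $(w,f)$ in which $f$ employs a friend of $w$.
\end{definition}

The empty matching is locally stable on every network. As in the static analysis of \cite{AV}, we therefore consider complete matchings. Every stable matching is complete and locally stable.

\begin{definition}[Price of Locality]
Let $I(\succ,\pi)$ be the largest instability of a complete locally stable matching. The \emph{price of locality} of $G$ is
\[
\beta_k(G)=\max_{\succ}\ \E\,[I(\succ,\pi)],
\]
where $\pi$ is a uniformly random placement.
\end{definition}

\begin{example}[Adversarial Placement]\label{ex:random}
Let $k=1$, and fix $\pi$ and a complete matching $\mu$. Order $W\times F$ as follows. First come the pairs $(w,\mu(w'))$ in which $w'\neq w$ is not a friend of $w$, then the pairs of $\mu$, and then the rest. The matching $\mu$ is locally stable and has instability $(n-1-d)/n$. So if preferences may depend on the placement, only nearly complete networks can give a good guarantee.
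\end{example}

\begin{definition}[Bottleneck Parameter]
For $\ell\ge1$ let
\[
h_\ell(G)=\max_{A,B\subseteq V}\ \frac{|A||B|}{n^2+n\,e(A,B)/\ell},\qquad\text{and}\qquad h(G)=h_{\log n}(G).
\]
\end{definition}

Clearly $h(G)\le1$, and taking $A=B=V$ gives $h(G)\ge(\log n)/(2n)$. For a sequence of graphs $G_n$, it is immediate that $h(G_n)\to0$ if and only if
\begin{equation}\label{eq:cond}
\text{for every }\epsilon>0,\qquad \min_{|A|,|B|\ge\epsilon n}\ \frac{e(A,B)}{n\log n}\longrightarrow\infty .
\end{equation}

\section{Static Analysis}

\begin{thm}[Bounds on the Price of Locality]\label{thm:main}
Let $h=h(G)$.
\begin{enumerate}
\item[(a)] For every $G$ and $k$, we have $\beta_k(G)\le Ch\log^2(e/h)$, where $C$ is an absolute constant.
\item[(b)] For every $c\in(0,1)$ there are $c'>0$ and $n_0$ such that, if $n\ge n_0$, $d\le n^{1-c}$ and $k\le n^{c/4}$, then
\[
\beta_k(G)\ge c'\max\Big\{h^2-n^{-c/10},\ \min\Big(1,\frac{\log n}{d}\Big)\Big\}.
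\]
This holds even if only globally ranked profiles are allowed.
\end{enumerate}
\end{thm}

\begin{cor}[Characterization]\label{cor:char}
Condition \eqref{eq:cond} implies $\beta_k(G_n)\to0$. If $d\le n^{1-c}$ and $k\le n^{c/4}$ for a fixed $c>0$, then $\beta_k(G_n)\to0$ if and only if \eqref{eq:cond} holds.
\end{cor}

The corollary is immediate from the theorem, whose two parts we now prove in turn.

\subsection{The Upper Bound}

What a worker can learn from a friend is the name of a firm and its hiring bar. A \emph{post} is a pair $t=(f,J)$, where $J$ is a top segment of the list of $f$, possibly empty. The post \emph{accepts} the workers in $J$. There are $n_f(n+1)\le n^3$ posts. A \emph{posting} assigns a post to every vertex. It is \emph{balanced} if each firm appears at exactly $k$ vertices.

\begin{definition}[Misinformed Worker]
Fix a placement and a posting. Call a vertex \emph{open} to $w$ if its post accepts her. The worker $w$ is \emph{$\alpha$-misinformed} if at least $\alpha n$ open vertices carry a firm that she strictly prefers to the firm of every open vertex in $\Gamma(\pi(w))$.
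\end{definition}

We also record how varied the preferences are. A profile has \emph{complexity at most $\ell$} on $G$ if the following holds. For every set $Y$ of at most $\Delta$ workers, and every choice of a top segment $P_w$ of the list of each $w\in Y$, the set
\[
\{w\in Y:\ w\in J,\ f\in P_w\}
\]
takes at most $e^{3\ell}$ values as $(f,J)$ ranges over the posts. We call $(\ell,h)$ \emph{admissible} if $\ell\ge1$, the profile has complexity at most $\ell$, and
\[
\max\{h_\ell(G),\ (\log n)/(2n)\}\le h\le1.
\]
The pair $(\log n,h(G))$ is admissible for every profile.

\begin{thm}[Few Workers Are Misinformed]\label{thm:info}
Fix $G$, a profile and an admissible pair $(\ell,h)$. Let $s\in\{1,\dots,n\}$ and $\alpha\in(0,1]$ satisfy
\[
x:=\frac{s\alpha}{hn}\ge10^5\log(e/h).
\]
Under a uniformly random placement, the probability that some balanced posting has at least $s$ workers who are $\alpha$-misinformed is at most $(6000/x)^{s/8}$.
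\end{thm}

For the proof, set
\[
Q=\lceil2/\alpha\rceil,\qquad \delta=5000/x,\qquad y=64n\ell/(\delta s),
\]
and note that
\begin{equation}\label{eq:delta}
\delta\le\frac1{20},\qquad \delta s=\frac{5000hn}{\alpha}\ge\frac{2500\log n}{\alpha}.
\end{equation}
Suppose a worker $w$ has been given a \emph{label} $q(w)\in\{1,\dots,Q\}$. Let $P_w$ be the set of her top $\lceil q(w)n_f/Q\rceil$ firms. For any posting $\sigma$, balanced or not, let $U_w(\sigma)$ be the set of vertices that are open to $w$ and carry a firm in $P_w$. We say that $\sigma$ \emph{fits} $w$ if
\[
|U_w(\sigma)|\ge\alpha n/2\qquad\text{and}\qquad U_w(\sigma)\cap\Gamma(\pi(w))=\emptyset .
\]
The following lemma says that a posting which fits a well-chosen sample nearly fits many other workers.

\begin{lemma}[Compression]\label{lem:compress}
Fix a placement $\pi$ and a set $X$ of $s$ labeled workers. There is a set $S\subseteq X$ with $|S|\le2\delta s$ that has the following property. If a posting $\sigma$ fits every worker of $S$, then at least $s/8$ workers $w\in X\setminus S$ satisfy
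\begin{equation}\label{eq:near}
|U_w(\sigma)|\ge\alpha n/36\qquad\text{and}\qquad|U_w(\sigma)\cap\Gamma(\pi(w))|\le y .
\end{equation}
\end{lemma}

\begin{proof}
For a post $t=(f,J)$, let $X(t)=\{w\in X: w\in J,\ f\in P_w\}$. Thus $u\in U_w(\sigma)$ if and only if $w\in X(\sigma(u))$. For a vertex $u$, let $N(u)=\{w\in X:\pi(w)\in\Gamma(u)\}$. Put each worker of $X$ in $S$ independently with probability $\delta$. We ask three things of $S$.

First, $|S|\le2\delta s$. By Markov's inequality this fails with probability at most $1/2$.

Second, let $M_u$ be the largest size of a set $X(t)\cap N(u)$ that is disjoint from $S$. There are at most $e^{3\ell}$ distinct sets $X(t)\cap N(u)$, so $\P[M_u\ge z]\le e^{3\ell-\delta z}$. Integrating gives $\E[M_u]\le(3\ell+1)/\delta\le4\ell/\delta$. We ask that
\begin{equation}\label{eq:occam}
\sum_{u\in V}M_u\le16n\ell/\delta,
\end{equation}
which fails with probability at most $1/4$.

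Third, let $r=\lceil8/\alpha\rceil\le9/\alpha$, and consider the sets $Z=X\setminus(X(t_1)\cup\dots\cup X(t_r))$, where $t_1,\dots,t_r$ are posts. We ask that, for all such sets,
\begin{equation}\label{eq:net}
|Z|\ge s/4\quad\Longrightarrow\quad|S\cap Z|>\delta s/8 .
\end{equation}
By the Chernoff bound and \eqref{eq:delta}, this fails with probability at most $n^{3r}e^{-\delta s/32}\le n^{-51}$.

Hence some $S$ meets all three requirements. Let $\sigma$ fit every worker of this $S$. Then $X(\sigma(u))\cap N(u)$ is disjoint from $S$ for each $u$, and \eqref{eq:occam} gives
\[
\sum_{w\in X}|U_w(\sigma)\cap\Gamma(\pi(w))|=\sum_{u\in V}|X(\sigma(u))\cap N(u)|\le16n\ell/\delta=ys/4 .
\]
So at most $s/4$ workers of $X$ violate the second inequality in \eqref{eq:near}.

Call $w\in X$ \emph{light} if she violates the first inequality, and suppose that at least $s/2$ workers are light. Choose $u_1,\dots,u_r\in V$ independently and uniformly, and form $Z$ from the posts $t_i=\sigma(u_i)$. A worker of $S$ lies in $Z$ with probability at most $(1-\alpha/2)^r\le e^{-4}<1/54$. By Markov's inequality, $|S\cap Z|>\delta s/8$ with probability at most $8/27$. A light worker lies outside $Z$ with probability at most $r\alpha/36\le1/4$. So more than half of the light workers lie outside $Z$ with probability at most $1/2$. Some choice of $u_1,\dots,u_r$ therefore has $|Z|\ge s/4$ and $|S\cap Z|\le\delta s/8$, contradicting \eqref{eq:net}.

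Thus fewer than $s/2$ workers are light. Since $|S|\le s/10$, at least $s-s/2-s/4-s/10\ge s/8$ workers of $X\setminus S$ satisfy \eqref{eq:near}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
A \emph{sketch} is a set $S$ of at most $z:=2\delta s$ workers together with their labels. We have $Q\le3/\alpha$, so \eqref{eq:delta} gives $enQ/z\le1/h$. The number of sketches is therefore at most
\begin{equation}\label{eq:count}
(enQ/z)^z\le\exp\big(10^4s\log(1/h)/x\big)\le e^{s/8}.
\end{equation}

\emph{A sketch makes predictions.} Fix a sketch and the restriction of $\pi$ to $S$. These data determine which postings fit all workers of $S$. If there is one, let $\sigma$ be the first in some fixed enumeration of the postings. For each $w\notin S$, sort the vertices that are open to her under $\sigma$ by her preference for their firms, breaking ties by a fixed order on $V$. Let $B_w$ consist of the first $\lceil\alpha n/36\rceil$ of them, and let
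\[
A_w=\{v\in V:\ |\Gamma(v)\cap B_w|\le y\}.
\]
If $\sigma$ does not exist, or if $w$ has too few open vertices, let $A_w=\emptyset$. The sets $A_w$ depend only on the sketch and on $\pi|_S$. We say that the sketch \emph{succeeds} if $\pi(w)\in A_w$ for at least $s/8$ workers $w\notin S$.

\emph{A sketch rarely succeeds.} If $A_w\neq\emptyset$, then $e(A_w,B_w)\le y|A_w|$. From $h\ge h_\ell(G)$ and \eqref{eq:delta} we get
\[
|A_w|\frac{\alpha n}{36}\le hn^2+\frac{hn}{\ell}\,y|A_w|=hn^2+\frac{64\alpha n}{5000}|A_w|\le hn^2+\frac{\alpha n}{72}|A_w| .
\]
Hence $|A_w|\le72hn/\alpha=72s/x$. Given $\pi|_S$, the other workers are placed uniformly on the remaining vertices. Let $j=\lceil s/8\rceil$. If we place $j$ given workers one at a time, each has at least $n-|S|-j+1\ge3n/4$ vertices available. So the sketch succeeds with probability at most
\begin{equation}\label{eq:succeed}
\binom nj\Big(\frac{96s}{xn}\Big)^j\le\Big(\frac{768e}{x}\Big)^{j}\le\Big(\frac{768e}{x}\Big)^{s/8}.
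\end{equation}
By \eqref{eq:count} and \eqref{eq:succeed}, and since $768e^2<6000$, the probability that some sketch succeeds is at most $(6000/x)^{s/8}$.

\emph{Misinformed workers yield a successful sketch.} Suppose that under $\pi$ some balanced posting $\tau$ has a set $X$ of $s$ workers who are $\alpha$-misinformed. For $w\in X$, let $i$ be the number of firms that she strictly prefers to the firm of every open vertex in $\Gamma(\pi(w))$. Give her the label $q(w)=\lfloor iQ/n_f\rfloor$. Then $P_w$ is contained in her top $i$ firms and omits fewer than $n_f/Q$ of them. As $\tau$ is balanced, the omitted firms appear at fewer than $n/Q\le\alpha n/2$ vertices. It follows that $q(w)\ge1$ and that $\tau$ fits $w$.

Apply Lemma~\ref{lem:compress}, and consider the sketch formed by $S$ and its labels. Its posting $\sigma$ exists, because $\tau$ fits all workers of $S$. At least $s/8$ workers $w\in X\setminus S$ satisfy \eqref{eq:near} for this $\sigma$. For each of them, $U_w(\sigma)$ is an initial segment of the order that defines $B_w$. The first inequality in \eqref{eq:near} therefore gives $B_w\subseteq U_w(\sigma)$, and the second then gives $\pi(w)\in A_w$. So the sketch succeeds.
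\end{proof}

We now return to matchings, in slightly more generality than Theorem~\ref{thm:main} needs. Let $\mu$ be a complete matching. A matching $\nu$ is \emph{locally stable relative to $\mu$} if it has no blocking pair $(w,f)$ such that $f$ employs a friend of $w$ in $\mu$. A complete locally stable matching is locally stable relative to itself.

\begin{cor}[Upper Bound on Instability]\label{cor:upper}
Fix $G$, a profile and an admissible pair $(\ell,h)$. With probability at least $1-n^{-2}$, every matching $\nu$ that is locally stable relative to some complete matching satisfies
\[
\inst(\nu)\le10^5\,h\log^2(e/h).
\]
\end{cor}

\begin{proof}
Let $\nu$ be locally stable relative to $\mu$. Give the vertex $\pi(w)$ the post $(f,J)$, where $f=\mu(w)$ and $J$ is the set of workers whom $f$ is willing to hire in $\nu$. This posting is balanced. No open vertex adjacent to a worker carries a firm that she prefers to her position in $\nu$. Hence a worker in $i\ge1$ blocking pairs of $\nu$ is $(i/n_f)$-misinformed.

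Let $s_0=10^5hn\log(e/h)$. We may assume $s_0<n$, since otherwise the bound exceeds or equals $1$. Apply Theorem~\ref{thm:info} to every integer $s$ with $s_0<s\le n$, taking $\alpha=s_0/s$. Since $s_0\ge5\cdot10^4\log n$, the total failure probability is at most $\sum_{s>s_0}e^{-s/3}\le n^{-2}$.

Outside this event, for every such $\nu$ and every $s$, the $s$-th largest number of blocking pairs of a worker is at most $n_f\min(1,s_0/s)$. Therefore
\[
\inst(\nu)\le\frac1n\sum_{s=1}^n\min\Big(1,\frac{s_0}s\Big)\le\frac{s_0}n\Big(1+\log\frac n{s_0}\Big)\le10^5h\log^2(e/h).\qedhere
\]
\end{proof}

Theorem~\ref{thm:main}(a) follows by taking $(\ell,h)=(\log n,h(G))$, because $n^{-2}\le h(G)$.

\subsection{The Lower Bound}

We must turn a bottleneck $(A,B)$ into preferences without knowing who will be placed in it. Workers who land in $A$ will be given poor jobs, and workers who land in $B$ will be given jobs that the former want. Each worker in $B$ has polynomially many such jobs to choose from. This is enough to find one that none of her $O(\log n)$ friends in $A$ wants, which is where the logarithm comes from.

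\begin{lemma}[Exploiting a Bottleneck]\label{lem:lower}
Fix $c\in(0,1)$ and let $\gamma=c/20$. Suppose that $n$ is large in terms of $c$, that $d\le n^{1-c}$ and that $k\le n^{c/4}$. For all $A,B\subseteq V$ of size at least $n^{1-\gamma}$, there is a globally ranked profile with
\[
\E[I(\succ,\pi)]\ge\frac{\gamma}{6480}\cdot\frac{|A||B|}{n^2}\cdot\min\Big(1,\frac{|B|\log n}{e(A,B)}\Big),
\]
where the minimum is $1$ if $e(A,B)=0$.
\end{lemma}

\begin{proof}
\emph{Thinning the bottleneck.} The degrees sum to at most $n^{2-20\gamma}$. So the set $A_1$ of vertices in $A$ of degree at most $n^{1-18\gamma}$ has $|A_1|\ge|A|-n^{1-2\gamma}\ge|A|/2$. Let
\[
p=\min\Big(1,\frac{\gamma|B|\log n}{2e(A,B)}\Big),
\]
and let $A'$ consist of the $\lfloor p|A_1|\rfloor$ vertices of $A_1$ with the fewest neighbors in $B$. Since $e(A,B)\le|A||B|$, we have $p|A_1|\ge1$, and so $|A'|\ge p|A|/4$. Also $e(A',B)\le p\,e(A,B)\le\gamma|B|(\log n)/2$. Hence the set $B'$ of vertices in $B$ with at most $\gamma\log n$ neighbors in $A'$ has $|B'|\ge|B|/2$.

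Put $a=|A'|/n$ and $b=|B'|/n\ge n^{-\gamma}/2$. Since $ab\ge p|A||B|/(8n^2)$, it suffices to find a profile with $\E[I(\succ,\pi)]\ge ab/405$.

Call two distinct vertices \emph{close} if they are adjacent, or if both lie in $B'$ and they have a common neighbor in $A'$. The number of ordered close pairs is at most
\begin{equation}\label{eq:close}
n^{2-20\gamma}+n\cdot\gamma\log n\cdot n^{1-18\gamma}\le n^{2-17\gamma}.
\end{equation}

\emph{The profile.} Partition the workers into groups of $k$, one for each firm, called its \emph{natives}. Let $m=\lceil n^{3\gamma}\rceil$ and $m'=\lfloor bm/8\rfloor$, so that $m'\ge bm/9\ge n^{2\gamma}/18$. Partition the firms into $\lfloor n_f/4\rfloor$ \emph{small blocks} of two firms, $\lfloor n_f/(2m)\rfloor$ \emph{large blocks} of $m$ firms, and blocks of a single firm. A worker belongs to the block of her native firm.

In each small block, call the natives of the first firm \emph{seekers}, and pair each seeker with her own \emph{partner} among the natives of the second firm. In each large block, \emph{mark} $m'$ firms. As $n_f/m\to\infty$, there are at least $n/5$ seekers and at least $bn_f/27$ marked firms. Each seeker \emph{likes} each marked firm independently with probability $1/2$.

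Give every pair $(w,f)$ a level:
\begin{itemize}
\item level $4$ if $w$ is a native of $f$;
\item level $1$ if $w$ is a non-native in the block of $f$, and $w$ is a seeker or $f$ is marked;
\item level $3$ for all other pairs within a block;
\item level $2$ if $w$ is a seeker who likes the marked firm $f$;
\item level $0$ otherwise.
\end{itemize}
Order the pairs by level, higher being better, and break ties in a fixed way. This defines a globally ranked profile, independent of $\pi$.

\emph{The matching.} Given $\pi$, start with every worker at her native firm. In each small block that contains no two friends, every seeker placed in $A'$ exchanges jobs with her partner. We say that such a seeker has \emph{moved}.

In a large block, a \emph{candidate} is a native of an unmarked firm who is placed in $B'$. The block is \emph{ready} if it has at least $2km'$ candidates and no two of its workers are placed at close vertices. A candidate is \emph{safe} for a marked firm $f$ if no seeker who likes $f$ is both her friend and placed in $A'$. In a ready block, go through the marked firms in a fixed order, and give each one $k$ unused safe candidates, chosen by a fixed rule. If this succeeds for all marked firms, call the block \emph{active}, and let its other workers fill its unmarked firms. In a block that is not active, everyone stays at her native firm.

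The resulting matching $\mu$ is complete. Each of its pairs lies within a block and has level $1$, $3$ or $4$.

\emph{The matching is locally stable.} Let $(w,f)$ be a blocking pair. Its level is at least $1$. Suppose first that $w$ and $f$ are in the same block. Then $w$ is not at her native firm, which is her first choice. So the block was rearranged, and hence contains no two friends. All employees of $f$ belong to the block, so none of them is a friend of $w$.

Otherwise $(w,f)$ has level $2$, and $w$ is a seeker who likes $f$. Her current pair must have level $1$, so she has moved and is placed in $A'$. Likewise $f$ has an employee at level $1$, so its block is active. All employees of $f$ are then safe for $f$, so none of them is a friend of $w$.

\emph{The matching has many blocking pairs.} If a seeker $w$ has moved, $w$ likes $f$, and the block of $f$ is active, then $(w,f)$ is blocking. Fix a seeker $w$, a marked firm $f$ and a vertex $v\in A'$, and condition on $\pi(w)=v$. The following estimates are uniform in $w$, $f$ and $v$.

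The block of $w$ contains two friends with probability $O(kn^{-18\gamma}+k^2n^{-20\gamma})=o(1)$, since $k\le n^{5\gamma}$. So $w$ moves with probability $1-o(1)$.

The block of $f$ has $km\le2n^{8\gamma}$ workers. By \eqref{eq:close}, two of them are at close vertices with probability $O(n^{-\gamma})$. Its number of candidates is hypergeometric with mean at least $\frac78km\cdot\frac b2\ge\frac74\cdot2km'$. This mean tends to infinity and is at least the variance. By Chebyshev's inequality, the block is ready with probability $1-o(1)$.

Now fix a placement for which the block is ready. Each candidate has at most $\gamma\log n$ friends placed in $A'$, and these sets of friends are disjoint for different candidates. When we reach a marked firm, at least $km'$ candidates are unused, and the coins that decide who likes this firm have not been examined. The unused candidates are safe for it independently, each with probability at least $2^{-\gamma\log n}\ge n^{-\gamma}$. The expected number of safe ones is at least $kn^\gamma/18\ge2k$. By the Chernoff bound, fewer than $k$ are safe with probability at most $\exp(-n^\gamma/144)$. A union bound over the marked firms shows that the block is active with probability $1-o(1)$.

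Finally, $w$ likes $f$ with probability $1/2$. Removing the conditioning, $(w,f)$ is blocking with probability at least $a(1/2-o(1))\ge a/3$. Thus
\[
\E[\inst(\mu)]\ge\frac1{nn_f}\cdot\frac n5\cdot\frac{bn_f}{27}\cdot\frac a3=\frac{ab}{405},
\]
where the expectation is over the placement and the coins. Some fixed outcome of the coins does at least as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Lemma~\ref{lem:lower} with $A=B=V$ gives the term $\min(1,(\log n)/d)$. The other term is negative unless $h\ge n^{-\gamma}$. In that case let $A,B$ attain the maximum in the definition of $h$. Both sets have at least $hn\ge n^{1-\gamma}$ vertices. With $z=e(A,B)/(n\log n)$,
\[
\frac{|A||B|}{n^2}\min\Big(1,\frac{|B|}{nz}\Big)\ge\frac{|A||B|}{n^2(1+z)}\cdot\frac{|B|}n=h\,\frac{|B|}n\ge h^2 ,
\]
and the lemma applies again.
\end{proof}

\subsection{Consequences}

Call a $d$-regular graph, $d\ge3$, a \emph{near-optimal expander} if all its adjacency eigenvalues other than the largest have absolute value at most $\lambda=O(\sqrt d)$. Ramanujan graphs \cite{LPS} are examples. Call a profile \emph{$D$-dimensional} if each agent ranks the opposite side by her own linear function of $D$ real attributes. Common rankings are $1$-dimensional.

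\begin{cor}[Expanders]\label{cor:exp}
Let $G$ be a near-optimal expander.
\begin{enumerate}
\item[(a)] If $\log n\le d\le n^{1-c}$, $k\le n^{c/4}$ and $n$ is large in terms of $c$, then
\[
\Omega_c\Big(\frac{\log n}d\Big)\le\beta_k(G)\le O\Big(\frac{\log n}d\log^2\frac{ed}{\log n}\Big).
\]
\item[(b)] For every $k$ and every $D$-dimensional profile, $\E[I(\succ,\pi)]=O(\rho\log^2(e/\rho))$, where $\rho=\min(1,(D\log d)/d)$.
\end{enumerate}
\end{cor}

\begin{proof}
The expander mixing lemma \cite{AC} states that $e(A,B)\ge d|A||B|/n-\lambda\sqrt{|A||B|}$. So either $|A||B|\le4\lambda^2n^2/d^2$ or $e(A,B)\ge d|A||B|/(2n)$. Hence
\[
h_\ell(G)\le\max(4\lambda^2/d^2,\ 2\ell/d)=O(\ell/d).
\]
Part (a) follows from Corollary~\ref{cor:upper} and Theorem~\ref{thm:main}(b).

For (b), fix a set $Y$ of at most $d$ workers and their top segments. The condition $f\in P_w$ reads $\langle\xi_w,\eta_f\rangle>\theta_w$, where $\xi_w$ and $\theta_w$ are the weights and the threshold of $w$, and $\eta_f$ is the attribute vector of $f$. The condition $w\in J$ says that the attribute vector of $w$ lies in an affine halfspace. So each condition selects a subset of $Y$ by a halfspace through the origin in $\mathbb{R}^{D+1}$. These halfspaces have VC dimension $D+1$, and Sauer's lemma \cite{sauer} allows at most $(d+1)^{D+1}$ subsets for each condition. The profile therefore has complexity at most $\ell=(D+1)\log(d+1)$. Since $(\log d)/d\ge(\log n)/n$, there is an admissible pair $(\ell,h)$ with $h=\Theta(\rho)$. Now apply Corollary~\ref{cor:upper}.
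\end{proof}

In real networks, friends tend to resemble each other. The failure probability in Theorem~\ref{thm:info} is small enough to allow for this.

\begin{cor}[Homophily]
Suppose that $G_n$ satisfies \eqref{eq:cond}. Let $\pi$ be drawn from any distribution in which no placement has probability above $K^n/n!$, for a fixed $K$. Then $I(\succ,\pi)\to0$ in probability for every sequence of profiles.
\end{cor}

\begin{proof}
Fix $\epsilon\in(0,1)$, and apply Theorem~\ref{thm:info} with $h=h(G_n)$, $s=\lceil\epsilon n\rceil$ and $\alpha=\epsilon$. Its hypothesis holds for large $n$. Under the given distribution, the exceptional event has probability at most $K^n(6000h/\epsilon^2)^{\epsilon n/8}\to0$. Outside it, as in the proof of Corollary~\ref{cor:upper}, every complete locally stable matching has fewer than $\epsilon n$ workers in $\epsilon n_f$ or more blocking pairs. So its instability is at most $2\epsilon$.
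\end{proof}

For instance, an adversary may split the network into $K$ regions and choose the region of every worker, provided the placement within each region is uniform.

\begin{example}[Weak Ties]
Suppose the edges are divided into strong ties, whose connected components have $o(n)$ vertices, and weak ties. The components can be split into two sets of at least $n/3$ vertices each, and only weak ties join these sets. In the range of Corollary~\ref{cor:char}, a vanishing price of locality therefore requires $\omega(\log n)$ weak ties per worker on average, regardless of the number of strong ties. This is a quantitative form of Granovetter's thesis \cite{granovetter} within the model.
\end{example}

\section{Algorithmic Questions}

\subsection{Local Gale-Shapley with Advertising}

In each round of the local Gale-Shapley algorithm of \cite{AV}, a uniformly random worker is activated and applies to the firms that employ her friends. If some firm that she prefers to her current position is willing to hire her, she joins the best such firm. That firm dismisses its worst employee if it was full. A firm that loses all its employees is never seen again.

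In the variant \emph{with advertising}, proposed at the end of \cite{AV}, an active worker who is unemployed also applies to every firm with a vacancy. The convergence argument below is the usual one for globally ranked pairs \cite{ALMO,hoefer}.

\begin{thm}[Outcomes with Advertising]\label{thm:ads}
Fix a network, a placement and a globally ranked profile. From every initial matching, the local Gale-Shapley algorithm with advertising converges almost surely. The matchings that occur as limits, over all initial matchings, are exactly the complete locally stable ones. With common rankings, the expected number of rounds is at most $n^2n_f$.
\end{thm}

\begin{proof}
Give the $i$-th worst pair of $W\times F$ weight $3^i$. A move adds one pair and removes at most two, both ranked below the new one. So the total weight increases and there are finitely many moves. Whenever some worker can move, a move occurs in the next round with probability at least $1/n$. Hence the algorithm almost surely reaches a matching in which nobody can move.

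Since $n=kn_f$, there is an unemployed worker if and only if there is a vacancy, and in that case she can move. In a complete matching nothing is advertised. So nobody can move if and only if the matching is complete and locally stable. Each such matching is the limit of the run that starts from it.

Now assume common rankings, with $f_1\succ f_2\succ\cdots$. Call a firm \emph{settled} if it is full and forms no blocking pair with a friend of one of its employees. Once $f_1,\dots,f_{i-1}$ are all settled, their employees never change and they remain settled. From then on nobody quits $f_i$, so it hires each worker at most once. While $f_i$ is unsettled, some worker would join it if activated. This is an unemployed worker if $f_i$ has a vacancy, and a friend of an employee otherwise. So $f_i$ is settled after at most $n^2$ further rounds in expectation.
\end{proof}

\begin{cor}[Worst-Case Efficiency with Advertising]\label{cor:ads}
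Let an adversary choose a globally ranked profile, observe the random placement, and then choose the initial matching. No firm is out of business in the final matching, and the largest expected instability that the adversary can force satisfies both bounds of Theorem~\ref{thm:main}, under their respective hypotheses. In particular, if $d\le n^{1-c}$ and $k\le n^{c/4}$, it tends to zero if and only if \eqref{eq:cond} holds.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:ads}, the adversary can force instability $I(\succ,\pi)$ and no more. The profiles in Theorem~\ref{thm:main}(b) are globally ranked.
\end{proof}

\subsection{Deferred Acceptance on Referrals}

For arbitrary preferences we use a different procedure, which needs no advertising. Given a complete initial matching $\mu^{(0)}$, each worker lists her own firm and the firms that employ her friends in $\mu^{(0)}$. We then run the worker-proposing Gale-Shapley algorithm \cite{GS} on these lists.

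\begin{thm}[Referrals for Arbitrary Preferences]
Fix any network and profile, and let $h=h(G)$. The procedure makes at most $n+2|E|$ proposals and leaves at most $\sqrt h\,n$ workers unemployed. With probability at least $1-n^{-2}$ over the placement, its output has instability at most $10^5h\log^2(e/h)$ for every complete $\mu^{(0)}$ simultaneously.
\end{thm}

\begin{proof}
The lists have total length at most $n+2|E|$. The output $\nu$ has no blocking pair on the lists, so it is locally stable relative to $\mu^{(0)}$ and Corollary~\ref{cor:upper} applies.

Let $A$ be the set of vertices whose workers are unemployed in $\nu$. Let $B$ be the set of vertices whose workers, in $\mu^{(0)}$, belong to a firm that has a vacancy in $\nu$. There are $|A|$ vacancies, so $|B|\ge|A|$. An edge between $A$ and $B$ would give a blocking pair on the lists. Hence $e(A,B)=0$ and $|A|^2\le hn^2$.
\end{proof}

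\subsection{Discussion}

Under the common rankings of \cite{AV}, instability also measures distance from the unique stable matching. There the $i$-th best worker is employed by $f_{\lceil i/k\rceil}$. Suppose a complete matching $\mu$ gives her $f_j$ with $j>\lceil i/k\rceil$. At most $\lceil i/k\rceil-1$ firms are staffed entirely by better workers, so she is in at least $j-\lceil i/k\rceil$ blocking pairs. Upward and downward displacements have the same total. So the average worker is at most $2n_f\inst(\mu)$ places away from her stable firm. By Theorem~\ref{thm:ads} and Corollary~\ref{cor:exp}(b), advertising on a near-optimal expander thus gives an expected average displacement of $O(n_f(\log^3d)/d)$ from any initial matching.

The adversary of Corollary~\ref{cor:ads} sees the placement, whereas the adversary of \cite{AV} does not know how the workers in the network are ranked. Our upper bounds hold against both. We have proved the lower bound only for the first.

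\section{Conclusions}

Exact agreement between local and global stability for all preferences needs a nearly complete network. With randomly placed workers and full employment, approximate agreement needs far less. It is enough that every two large groups be joined by $\omega(\log n)$ ties per worker. When the degrees and firm sizes are polynomially smaller than the market, in the sense of Corollary~\ref{cor:char}, nothing less will do.

Several questions remain. Our general bounds leave a gap between $h^2$ and $h\log^2(e/h)$, and we have not tried to optimize the constants. We have no characterization for networks of degree $n^{1-o(1)}$ or for very large firms. It would also be interesting to know whether the dynamics with advertising need as many as $\log n$ contacts when the initial matching is chosen without knowledge of the placement.

\appendix
\section{Dense Networks}\label{ap:dense}

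We show that the bound on the average degree cannot simply be removed from Corollary~\ref{cor:char}. We use a theorem of Karlin, Oveis Gharan and Weber \cite{KOW}: there is an absolute constant $C_0\ge1$ such that every one-to-one market with $N$ agents on each side and strict preferences has at most $C_0^N$ stable matchings.

\begin{thm}
There are graphs $G_n$, for large even $n$, with $h(G_n)\ge1/8$ and $\beta_1(G_n)\to0$.
\end{thm}

\begin{proof}
Take two cliques $V_1,V_2$ of size $n/2$, and let $\eta=(\log n)^{-1/3}$. Join the cliques by at most $n\log n$ edges, so that every two sets of at least $\eta n$ vertices on opposite sides are joined by an edge. A random bipartite graph with edge probability $(\log n)/n$ has both properties with high probability, since $2^ne^{-\eta^2n\log n}\to0$. The pair $(V_1,V_2)$ shows that $h(G_n)\ge1/8$.

Fix a profile and $\epsilon\in(0,1/8)$, and let $j=\lceil\epsilon n\rceil$. Condition on which worker occupies each vertex of $V_2$. A complete locally stable matching has no blocking pair within a clique. Its restriction to $V_2$ is therefore a stable matching between the workers in $V_2$ and some set of $n/2$ firms. There are at most $(2C_0)^n$ such restrictions.

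Fix one of them. For each worker $w$ outside $V_2$, consider the vertices of $V_2$ whose firms are willing to hire her. Let $B_w$ be her $j$ favorites among these, if there are that many. If $w$ is in at least $j$ blocking pairs, then she blocks with every firm in $B_w$, so $\pi(w)$ has no neighbor in $B_w$. For large $n$, fewer than $\eta n$ vertices of $V_1$ have no neighbor in $B_w$. The placement on $V_1$ is still uniform, so the probability that $j$ workers are placed at such vertices is at most $2^n(4\eta)^{j}$.

A union bound over the restrictions gives $(4C_0)^n(4\eta)^{\epsilon n}\to0$. The same argument applies with the cliques exchanged. So with probability tending to one, uniformly in the profile, every complete locally stable matching has at most $2\epsilon n$ workers in $j$ or more blocking pairs. Its instability is then at most $3\epsilon$.
\end{proof}

\end{document}
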